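\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.4in]{geometry}
\usepackage{natbib}
\usepackage{booktabs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\allowdisplaybreaks

\newcommand{\ent}{\mathcal{H}}
\newcommand{\uniq}{\mathcal{U}}
\newcommand{\capd}{\mathcal{V}}
\newcommand{\len}{\mathcal{L}}
\newcommand{\fam}{\mathcal{F}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Price of Minimizing Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Entropy is used as a surrogate for the number of states in a data representation. A useful representation cannot merge its inputs freely, so we ask how good the surrogate is when only certain sets of inputs may share a state. The price of an objective is the worst-case factor by which its minimizer exceeds the smallest achievable expected cardinality, that is, the expected number of distinct states in $m$ draws. We show that the price of entropy is $\frac1e(\ln m-\frac12\ln\ln m)+O(1)$. No sum of a concave function of the state probabilities has bounded price: over all $m\le M$, the best possible is $\Theta(\sqrt{\ln M/\ln\ln M})$, attained by a R\'enyi entropy of small order. In contrast, the expected length of the best one-to-one binary code has price at most $4$ for every $m$, and no smaller constant is possible.
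\end{abstract}

\section{Introduction}

A learned representation should have few states, and it should keep apart the inputs that the task needs to distinguish. The number of states is awkward to optimize, so entropy is often minimized in its place. \citet{ji2021} support this practice with an analysis of gradient descent on unconstrained probability masses. They also propose expected cardinality, the expected number of distinct states in $m$ draws, as the measure of compactness that entropy should stand in for. Without constraints, the two measures share their minimizer, which has a single state. Once some inputs must be kept apart, the minimizers can differ. \emph{How much larger than necessary can the expected cardinality of the minimum entropy representation be?}

The constrained problem is classical. It appears as the epsilon entropy of a source \citep{posner1967}, as chromatic entropy \citep{alon1996}, and as minimum entropy set cover \citep{halperin2005,cardinal2008b}, and it is a hard-constraint relative of the deterministic information bottleneck \citep{strouse2017}. A minimum entropy coloring can need arbitrarily many more colors than the chromatic number, and the number needed satisfies a Brooks-type degree bound \citep{cardinal2004,cardinal2008a}. Sharp comparisons with the optimum are known for the greedy cover, which need not minimize entropy. On $n$ inputs it loses a factor $\ln n-\ln\ln n+\Theta(1)$ in cardinality \citep{slavik1997}, and it loses at most $1+\ln m$ in the cost $\sum_i\min(1,mp_i)$, which is comparable to expected cardinality \citep{dumeunier2008}. \citet{fukunaga2008} use doubling to build colorings within a factor $4$ for monotone concave costs, and \citet{chrobak2006} show that $4$ is optimal for the related problem of incremental medians. We know of no earlier sharp comparison for the entropy minimizer, and of no lower bound that applies to all additive concave objectives.

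We answer the question up to an additive constant, and then determine how much can be gained by changing the objective (Table~\ref{t:prices}). Entropy loses a logarithmic factor, with a leading constant $e$ times smaller than that of the greedy cover. The best additive concave objective loses roughly the square root of this. That class includes cardinality, R\'enyi entropies of finite order (up to monotone rescaling), and all mixtures of expected cardinalities. The loss becomes constant if states are charged by rank instead of by probability. The constant $4$ is the one from doubling; what is new about it here is that every minimizer of one fixed, classical objective attains it. All results concern exact minimizers, and we make no claim about finding them efficiently.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Objective & Largest price over $m\le M$ & \\
\midrule
Entropy & $\frac1e\big(\ln M-\frac12\ln\ln M\big)+O(1)$ & Theorem~\ref{thm:entropy}\\[2pt]
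Best additive concave objective & $\Theta\big(\sqrt{\ln M/\ln\ln M}\big)$ & Theorem~\ref{thm:additive}\\[2pt]
One-to-one code length & at most $4$, with limit $4$ & Theorem~\ref{thm:code}\\
\bottomrule
\end{tabular}
\caption{Worst-case factor lost in expected cardinality by minimizing a surrogate.}
\label{t:prices}
\end{table}

\section{Discrete variable case}\label{s:discrete}

Consider a finite set of inputs $\Omega$, a probability distribution $\mu$ that is positive on each input, and a family $\fam$ of \emph{admissible} subsets that covers $\Omega$ and is closed under taking subsets. We call this an \emph{instance}. For example, a set may be admissible if some single prediction has small loss on all of it. A \emph{representation} is a partition $P$ of $\Omega$ into admissible sets $P_i$, its \emph{states}, with probabilities $p_i=\mu(P_i)$. For a second representation $Q$ we write $q_j=\mu(Q_j)$. With $\phi(t)\triangleq t\ln(1/t)$ and $\phi(0)=0$, entropy and expected cardinality are:
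\begin{align}
\ent(P)\triangleq\sum_i\phi(p_i),\qquad \uniq(P,m)\triangleq\sum_i\big(1-(1-p_i)^m\big)\in[1,m].
\end{align}
We also use $\capd(P,m)\triangleq\sum_i\min(1,mp_i)$. Comparing term by term gives $\uniq\le\capd\le2\,\uniq$. All implied constants below are absolute.

\begin{definition}
The \emph{price} $\Pi_J(m)$ of an objective $J$ is the supremum of $\uniq(P,m)/\uniq(Q,m)$ over all instances, all representations $P$ that minimize $J$, and all representations $Q$. An objective is \emph{additive concave} if $J(P)=\sum_i\psi(p_i)$ for a concave $\psi:[0,1]\to\mathbb R$ with $\psi(0)=0$.
\end{definition}

Two facts follow directly from minimality.

\begin{corollary}\label{c:exchange}
\textbf{Regrouping part of a minimizer cannot lower its cost.}
Let $P$ minimize $\sum_i\psi(p_i)$. Let $G$ be the union of states $Q_1,\dots,Q_k$ of any representation, and put $r_i\triangleq\mu(P_i\setminus G)$. For a set of indices $I$, put $S=G\cap\bigcup_{i\in I}P_i$ and $s_j=\mu(Q_j\cap S)\le q_j$. The non-empty sets among $P_i\setminus S$ and $Q_j\cap S$ form a representation, so:
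\begin{align}
\sum_{i\in I}\big(\psi(p_i)-\psi(r_i)\big)\le\sum_{j=1}^k\psi(s_j),\qquad \sum_{i\in I}(p_i-r_i)=\sum_{j=1}^ks_j. \label{eq:exchange}
\end{align}
For entropy, the identity $x\phi(t/x)=\phi(t)+t\ln x$ then gives, for every $x>0$:
\begin{align}
\sum_{i\in I}\big(\phi(p_i/x)-\phi(r_i/x)\big)\le\sum_{j=1}^k\phi(s_j/x). \label{eq:scaled}
\end{align}
\end{corollary}

\begin{corollary}\label{c:order}
\textbf{Larger states take every input they can.}
Let $P$ minimize entropy, with $p_1\ge p_2\ge\dots$, and let $F_t\supseteq P_t$ be admissible. Then $P_t=F_t\setminus(F_1\cup\dots\cup F_{t-1})$. Indeed, if $F_t$ contained an input of a later state, moving it to $P_t$ would lower entropy, because $\phi$ is strictly concave. So $F_1\cup\dots\cup F_t=P_1\cup\dots\cup P_t$ for every $t$.
\end{corollary}

\subsection{Expected cardinality of entropy minimizers}

\begin{theorem}\label{thm:entropy}
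\textbf{The price of entropy is $\frac1e\big(\ln m-\frac12\ln\ln m\big)+O(1)$ for $m\ge3$.}
More precisely, there are constants $c,C>0$ with the following properties.
\begin{enumerate}
\item[(a)] In any instance, let $P$ minimize entropy, let $Q$ be any representation, and let $U=\uniq(Q,m)$. Then:
\begin{align}
\uniq(P,m)\le\capd(P,m)\le\Big(\frac Ue-\frac cU\Big)\ln\frac mU+CU. \label{eq:upper}
\end{align}
\item[(b)] For all integers $2\le k\le m$, some instance has a representation with $k$ states and a unique entropy minimizer $P$, with:
\begin{align}
\uniq(P,m)\ge\Big(\frac ke-\frac Ck\Big)\ln\frac mk-Ck. \label{eq:lower}
\end{align}
\end{enumerate}
\end{theorem}

We start with (a). The idea is that (\ref{eq:scaled}) bounds a smoothed density of the numbers $\ln p_i$ by about $U/e$. A discrete set cannot keep this density exactly constant, which gives the correction $c/U$.

Let $Q_1,\dots,Q_k$ be the states of $Q$ with $q_j\ge1/m$, let $G$ be their union, and let $\rho=1-\mu(G)=\sum_ir_i$. Then:
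\begin{align}
k+m\rho=\capd(Q,m)\le2U. \label{eq:budget}
\end{align}
We use $\phi(t)\le\min(1/e,\sqrt t)$ for $t\ge0$, and $\phi'\ge1$ on $(0,e^{-2}]$. For $y\ge1/m$, apply (\ref{eq:scaled}) with $I=\{i:p_i\le y\}$ and $x=e^2y$. This gives $\sum_{i\in I}(p_i-r_i)/x\le k/e$, so:
\begin{align}
\sum_{i:\,p_i\le y}p_i\le\rho+eky\le2eUy. \label{eq:tail}
\end{align}
Put $u_i\triangleq\ln(mp_i)$. By (\ref{eq:tail}), every unit interval in $[0,\infty)$ contains at most $2e^2U<15U$ of the $u_i$, counted with multiplicity.

Let $L\triangleq\ln(m/U)\ge0$, and let $n$ be the number of $i$ with $0\le u_i\le L$. The states with $u_i<0$ contribute at most $2eU$ to $\capd(P,m)$, by (\ref{eq:tail}) with $y=1/m$. The states with $u_i>L$ have $p_i>1/U$, so there are fewer than $U$ of them. Therefore:
\begin{align}
\capd(P,m)\le n+7U. \label{eq:middle}
\end{align}

For $0\le u\le L$, take $x=e^u/m$ and $I=\{i:0\le u_i\le u\}$, and define the smoothed density:
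\begin{align}
W(u)\triangleq\sum_{i\in I}\phi(p_i/x)=\sum_{i\in I}(u-u_i)\,e^{-(u-u_i)}.
\end{align}
We bound the other two sums in (\ref{eq:scaled}). Each $\phi(s_j/x)$ is at most both $1/e$ and $\sqrt{mq_j}\,e^{-u/2}$, so it is at most any weighted average of them. Using $(1-q)^m\sqrt{mq}\le1$:
\begin{align}
\sum_{j=1}^k\phi(s_j/x)\le\sum_{j=1}^k\bigg(\frac{1-(1-q_j)^m}{e}+(1-q_j)^m\sqrt{mq_j}\,e^{-u/2}\bigg)\le\frac Ue+2Ue^{-u/2}.
\end{align}
By Cauchy--Schwarz, $|I|\le15U(1+u)$ and $m\rho\le2U$:
\begin{align}
\sum_{i\in I}\phi(r_i/x)\le\sum_{i\in I}\sqrt{r_i/x}\le\sqrt{|I|\,m\rho}\;e^{-u/2}\le6U\sqrt{1+u}\;e^{-u/2}.
\end{align}
Hence the deficit $D(u)\triangleq U/e-W(u)$ is at least $-8U\sqrt{1+u}\,e^{-u/2}$. Its negative part has integral $O(U)$, so:
\begin{align}
\int_0^LW=\frac{UL}e-\int_0^LD\le\frac{UL}e-\int_0^L|D|+O(U). \label{eq:intW}
\end{align}
Integrating $W$ term by term, and grouping the $u_i$ by the integer part of $L-u_i$, also gives:
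\begin{align}
\int_0^LW=\sum_{0\le u_i\le L}\Big(1-(1+L-u_i)e^{-(L-u_i)}\Big)\ge n-15U\sum_{\ell\ge0}(1+\ell)e^{-\ell}=n-O(U). \label{eq:count}
\end{align}

Now we bound $\int|D|$ from below. Each unit interval inside $[0,L]$ is cut by the $u_i$ into at most $16U$ pieces. On each piece $e^uW(u)$ is affine, so $(e^uD)''=(U/e)e^u$. By Lemma~\ref{l:convex}, a piece of length $a$ contributes at least $Ua^3/(54e^2)$. The lengths sum to $1$, so by convexity their cubes sum to at least $(16U)^{-2}$. Thus $\int_0^L|D|\ge c\lfloor L\rfloor/U$ with $c=1/(54\cdot16^2e^2)$. Together with (\ref{eq:middle}), (\ref{eq:intW}) and (\ref{eq:count}), this proves (a).

For (b) we use a grid, a reweighted form of the standard bad example for the greedy cover \citep{johnson1974}. It has $k$ columns and $n+1$ rows. For a parameter $0<\delta<1$, the rows have probabilities:
\begin{align}
w_i=\delta(1-\delta)^{i-1}\quad(1\le i\le n),\qquad w_{n+1}=(1-\delta)^n, \label{eq:grid}
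\end{align}
each spread evenly over the $k$ inputs in the row. A set is admissible if it lies in a column or in one of the first $n$ rows. The columns form a representation with $k$ states.

Let $h(\delta)\triangleq\phi(\delta)+\phi(1-\delta)$. The ratio $h(\delta)/\delta$ decreases continuously from $\infty$ to $0$, so we can choose $\delta$ with $h(\delta)/\delta=\ln(k-1/k)$. By Lemma~\ref{l:grid}, the unique entropy minimizer $P$ then consists of the first $n$ rows and $k$ singletons. Writing $1-\delta=e^{-a}$, we have as $a\to0$:
\begin{align}
\frac{h(\delta)}\delta=\frac a{e^a-1}-\ln(1-e^{-a})=1-\ln a+O(a^2).
\end{align}
So $1/a=k/e+O(1/k)$ and $\delta=\Theta(1/k)$. Let $n$ be the number of $i\ge1$ with $m\delta(1-\delta)^{i-1}\ge1$. Since $(1-w)^m\le1/(mw)$:
\begin{align}
\uniq(P,m)\ge n-\sum_{i\le n}\frac1{mw_i}\ge\frac{\ln(m\delta)}a-\frac1\delta, \label{eq:gridcount}
\end{align}
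which gives (b).

Finally, (b) with $k=\lceil\sqrt{\ln m}\rceil$ gives the stated lower bound on the price. For the upper bound, divide (\ref{eq:upper}) by $U$ and write $U=\sqrt{\ln m}/t$ with $t>0$:
\begin{align}
\frac{\uniq(P,m)}U\le\frac1e\Big(\ln m-\frac12\ln\ln m\Big)+\Big(\frac{\ln t}e-ct^2\Big)+\frac{c\ln U}{U^2}+C.
\end{align}
The last three terms are bounded above.
\hfill$\square$

\begin{corollary}\label{c:card}
\textbf{Standard cardinality obeys the same law.}
Suppose every input has probability at least $1/\nu$ for an integer $\nu$, and the smallest representation has $N$ states. Then every entropy minimizer has at most $N\big(\frac1e\ln(\nu/N)+O(1)\big)$ states, and the constant $1/e$ cannot be lowered.
\end{corollary}

The number of states is $\capd(P,\nu)$. Apply (\ref{eq:upper}) with $U\le N\le\nu$, noting that $U(\frac1e\ln(\nu/U)+C)$ increases on $[1,\nu]$ when $C\ge1$. In the grid above with $k$ large, $N=k$ and every input has probability at least $1/(mk)$. Letting $m\to\infty$ and then $k\to\infty$ shows sharpness.
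\hfill$\square$

\begin{corollary}\label{c:renyi}
\textbf{Fractional moments lose only a constant factor.}
For $0<\alpha<1$, every entropy minimizer $P$ and every representation $Q$ satisfy $\sum_ip_i^\alpha\le\frac{e^{\alpha-1}}\alpha\sum_jq_j^\alpha$, and the constant is optimal.
\end{corollary}

With $G=\Omega$, (\ref{eq:scaled}) gives $\sum_{p_i\le x}\phi(p_i/x)\le\sum_j\phi(\min(q_j/x,1/e))$. Integrate against $x^{\alpha-1}dx$ over $(0,\infty)$. The left side becomes $\frac1{(1-\alpha)^2}\sum_ip_i^\alpha$ and the right side becomes $\frac{e^{\alpha-1}}{\alpha(1-\alpha)^2}\sum_jq_j^\alpha$. In the grid, with $Q$ the columns and $n\to\infty$, the ratio of the two moments tends to $\delta^\alpha k^{\alpha-1}/(1-e^{-a\alpha})$. This tends to $e^{\alpha-1}/\alpha$ as $k\to\infty$.
\hfill$\square$

\subsection{Other additive objectives}

If only one sample size matters, we can minimize $\uniq(\cdot,m)$ itself. A surrogate is of interest when one representation must serve many sample sizes, so we now ask for a small price at every $m\le M$. The objective may depend on $M$.

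\begin{theorem}\label{thm:additive}
\textbf{The best additive concave objective has price $\Theta\big(\sqrt{\ln M/\ln\ln M}\big)$ over $m\le M$.}
More precisely:
\begin{enumerate}
\item[(a)] For $0<\alpha<1$, the objective $J(P)=\sum_ip_i^\alpha$ has $\Pi_J(m)=O\big(\alpha\ln m+\frac1{\alpha\ln(1/\alpha)}\big)$.
\item[(b)] For every additive concave $J$ and every integer $\Lambda\ge3$, there is an $m\le\Lambda^{10\Lambda^2}$ with $\Pi_J(m)\ge\Lambda/4$.
\end{enumerate}
\end{theorem}

The first sentence follows for large $M$ by taking $\alpha=(\ln M\ln\ln M)^{-1/2}$ in (a), and the largest $\Lambda$ with $\Lambda^{10\Lambda^2}\le M$ in (b).

For (a), let $P$ minimize $J$, and define $U,k,\rho,r_i$ from $Q$ as before, so that (\ref{eq:budget}) holds. For $y>0$ let $I=\{i:p_i\le y\}$ and $T=\sum_{i\in I}(p_i-r_i)$. By concavity and (\ref{eq:exchange}):
\begin{align}
\alpha y^{\alpha-1}T\le\sum_{i\in I}(p_i^\alpha-r_i^\alpha)\le k^{1-\alpha}T^\alpha.
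\end{align}
The outer terms give $T\le ky\,\alpha^{-1/(1-\alpha)}$. Substitute this on the right, and use $\alpha^{-\alpha/(1-\alpha)}\le e$. In terms of $a_i\triangleq mp_i$ and $b_i\triangleq mr_i\le a_i$, we obtain:
\begin{align}
\sum_{i:\,a_i\le y}(a_i^\alpha-b_i^\alpha)\le eky^\alpha\qquad\text{for all }y>0. \label{eq:power}
\end{align}
We split $\capd(P,m)=\sum_iv_i$, where $v_i\triangleq\min(1,a_i)$, into three parts.
\begin{itemize}
\item States with $b_i>\sqrt\alpha\,v_i$ contribute at most $m\rho/\sqrt\alpha\le m\rho/(\alpha\ln(1/\alpha))$.
\item Any other state with $a_i\le e^{1/\alpha}$ has $a_i^\alpha-b_i^\alpha\ge(1-\alpha^{\alpha/2})v_i^\alpha\ge\frac14\alpha\ln(1/\alpha)\,v_i$. By (\ref{eq:power}), these contribute at most $4e^2k/(\alpha\ln(1/\alpha))$.
\item Any remaining state has $b_i\le1$ and $e^{\ell/\alpha}<a_i\le e^{(\ell+1)/\alpha}$ for an integer $1\le\ell\le\alpha\ln m$. Then $a_i^\alpha-b_i^\alpha\ge e^\ell/2$, so by (\ref{eq:power}) there are at most $2e^2k$ such states for each $\ell$.
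\end{itemize}
Adding these and using (\ref{eq:budget}) proves (a).

For (b), let $g(x)\triangleq\psi(x)/x$ and $\chi(x)\triangleq\psi(x)-x\psi'(x)$, where $\psi'$ is the right derivative. An input $\omega$ in a state of probability $x$ contributes $\mu(\omega)g(x)$ to $J$. By Lemma~\ref{l:chi}, $\chi$ is non-negative and non-decreasing, and for $0<x\le x'<1$:
\begin{align}
\chi(x)\Big(\frac1x-\frac1{x'}\Big)\le g(x)-g(x')\le\chi(x')\Big(\frac1x-\frac1{x'}\Big). \label{eq:chi}
\end{align}
If $\chi$ is nearly constant at some scale, the objective is too reluctant to create small states. Otherwise it is too willing.

\emph{Case 1: $\chi(s)\ge(1-\frac1\Lambda)\chi(\Lambda^2s)$ for some $s=\Lambda^{-2t}$ with integer $2\le t\le5\Lambda^2$.}
A block consists of $\Lambda$ pairs, each with a small input of probability $s$ and a large input of probability $(\Lambda-1)s$. Take $B=\Lambda^{2t-2}$ blocks, so that the total probability is $1$. A set is admissible if it lies in a pair or consists of large inputs from one block.

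Let $P$ be the partition into pairs. If another representation splits a pair, the small input is a singleton, and the large input lies in a state of probability at most $\Lambda^2s$. By (\ref{eq:chi}), the contribution of that pair to $J$ rises by at least:
\begin{align}
&s\big(g(s)-g(\Lambda s)\big)-(\Lambda-1)s\big(g(\Lambda s)-g(\Lambda^2s)\big) \nonumber\\
&\qquad\ge\Big(1-\frac1\Lambda\Big)\Big(\chi(s)-\Big(1-\frac1\Lambda\Big)\chi(\Lambda^2s)\Big)\ge0.
\end{align}
So $P$ is a minimizer. At $m=B\Lambda$ it has $\uniq(P,m)\ge B\Lambda/2$. Let $Q$ group the large inputs by block and leave the small inputs alone. The small inputs have total probability $1/\Lambda$, so $\uniq(Q,m)\le B+m/\Lambda=2B$. The ratio is at least $\Lambda/4$.

\emph{Case 2: $\chi(s)<(1-\frac1\Lambda)\chi(\Lambda^2s)$ for all those $s$.}
Take a grid with two columns and $\Lambda$ rows, where both inputs in row $i$ have probability $x_i=\Lambda^{-8\Lambda i}$. Subsets of rows and of columns are admissible. One further input carries the remaining probability and is admissible only by itself.

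We claim that every row is a state of every minimizer. If not, let $i$ be the first row that is not a state, and put $x=x_i$ and $z=x\Lambda^{-6\Lambda}$. Applying the assumption of this case $3\Lambda$ times gives $\chi(z)<e^{-3}\chi(x)\le\chi(x)/12$. The two inputs of row $i$ lie in different states, whose other members come from later rows. So each of these states has probability $x+y$ for some $0\le y\le2x\Lambda^{-8\Lambda}\le z/12$. Make row $i$ into a new state. The change in $J$ is a sum of two terms of the following form, with the terms containing $g(y)$ omitted if $y=0$:
\begin{align}
&x\big(g(2x)-g(x+y)\big)+y\big(g(y)-g(z)\big)+y\big(g(z)-g(x+y)\big) \nonumber\\
&\qquad\le-\frac{\chi(x+y)}6+\chi(z)+\frac{\chi(x+y)}{12}\le\chi(z)-\frac{\chi(x)}{12}<0,
\end{align}
using (\ref{eq:chi}) and $y\le x/2$. This contradicts minimality.

At $m=1/x_\Lambda=\Lambda^{8\Lambda^2}$, each row is drawn with probability at least $1-e^{-2}>\frac34$. The two columns and the further input form a representation with $3$ states, so the ratio is at least $\Lambda/4$.
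\hfill$\square$

\subsection{One-to-one code length}

Sort the states so that $p_1\ge p_2\ge\dots$, and assign them distinct binary strings in order of length, starting with the empty string. The expected length is:
\begin{align}
\len(P)\triangleq\sum_{i\ge1}p_i\lfloor\log_2i\rfloor.
\end{align}
As a minimum of linear functions over all orderings, $\len$ is continuous, concave and symmetric in the probabilities, but it is not additive. It is close to entropy in value: if $H$ is the entropy in bits, then $H-\log_2(H+1)-\log_2e\le\len\le H$ \citep{wyner1972,alon1994}. Its minimizers nevertheless have bounded price.

\begin{theorem}\label{thm:code}
\textbf{Code length has price at most $4$ for every $m$, and no objective achieves a smaller constant.}
More precisely:
\begin{enumerate}
\item[(a)] If $P$ minimizes $\len$, then $\sum_if(p_i)\le4\sum_jf(q_j/2)$ for every representation $Q$ and every non-decreasing concave $f$ with $f(0)=0$. In particular, $\uniq(P,m)\le4\,\uniq(Q,m)$ for all $m$.
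\item[(b)] For every $\gamma<4$ there is an instance in which every representation $P$ has $\uniq(P,m)>\gamma\min_Q\uniq(Q,m)$ for some $m$.
\end{enumerate}
\end{theorem}

For (a), let $\lambda(\omega)$ be the length of the string given to the state of input $\omega$. Take any $k\ge1$ states of $Q$, with union $G$ and $\rho=1-\mu(G)$, and let $\ell=\lceil\log_2k\rceil$. We build a second representation and code.
\begin{itemize}
\item States with strings shorter than $\ell$ are unchanged.
\item The other inputs in $G$ are grouped according to $Q$, and get strings of length $\ell$.
\item The other inputs outside $G$ stay grouped according to $P$, and append a $0$ to their strings.
\end{itemize}
Since $k\le2^\ell$, all the strings can be taken distinct. The new code cannot be shorter on average, so:
\begin{align}
\sum_{\omega\in G}\mu(\omega)\max(\lambda(\omega)-\ell,0)\le\rho.
\end{align}
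Therefore $\mu(\lambda>\ell)\le2\rho$. There are $2^{\ell+1}-1<4k$ strings of length at most $\ell$, so $\sum_i\min(p_i,t)\le4kt+2\rho$ for every $t>0$. This also holds for $k=0$, when $\rho=1$. Choosing the states of $Q$ with $q_j>2t$ gives:
\begin{align}
\sum_i\min(p_i,t)\le4\sum_j\min(q_j/2,t).
\end{align}
On any finite set of points, $f$ agrees with a non-negative combination of the functions $\min(\cdot,t)$, by linear interpolation. This proves (a).

For (b), we adapt the reduction of \citet[Theorem 9]{chrobak2006} and use their Theorem 4(b) on online bidding. It states that for every $\gamma<4$ there is an $n$ with the following property: for any integers $1\le b_1<\dots<b_r=n$, some $T\in[n]\triangleq\{1,\dots,n\}$ has $b_1+\dots+b_s>\gamma T$, where $s$ is the first index with $b_s\ge T$.

The inputs are pairs $(\ell,v)$ of a layer $\ell\in[n]$ and a vector $v\in[1]\times\dots\times[n]$. The admissible sets are the subsets of:
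\begin{align}
F_{b,j}\triangleq\{(\ell,v):\ell\le b,\ v_b=j\},\qquad1\le j\le b\le n.
\end{align}
Give $(\ell,v)$ probability proportional to $N^{-2\ell}$ for a large integer $N$. As $N\to\infty$, $\uniq(P,N^{2T-1})$ tends to the number $K_T(P)$ of states that meet the first $T$ layers. The sets $F_{T,j}$ partition those layers, so $\min_QK_T(Q)\le T$. There are finitely many representations, so it suffices to find for each $P$ a $T$ with $K_T(P)>\gamma T$.

Label each state of $P$ with a pair $(b,j)$ such that $F_{b,j}$ contains it. For each layer $\ell$ there is a $b(\ell)\ge\ell$ such that all $b(\ell)$ labels $(b(\ell),j)$ occur on states meeting that layer. Otherwise we could pick a missing label $(b,v_b)$ for every $b\ge\ell$, and the input $(\ell,v)$ would lie in no state. Put $b_1=b(1)$ and $b_{s+1}=b(b_s+1)$ until $n$ is reached. If $s$ is the first index with $b_s\ge T$, the layers used to define $b_1,\dots,b_s$ are all among the first $T$. So $K_T(P)\ge b_1+\dots+b_s$, which exceeds $\gamma T$ for some $T$.
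\hfill$\square$

\section{Continuous variable case}

In a metric space, the natural constraint is that each state determines its inputs up to a fixed resolution. \citet{posner1967} study the minimum entropy under such a constraint, using diameter in place of radius.

\begin{definition}
Let $\mu$ be a Borel probability distribution on a Borel subset $\Omega$ of a metric space. An \emph{$\epsilon$-representation} is a finite or countable Borel partition of $\Omega$ in which each state lies in a closed ball of radius $\epsilon$. The smallest possible number of states is the \emph{$\epsilon$-covering number} of $\Omega$.
\end{definition}

The upper bound (\ref{eq:upper}) holds for any $\epsilon$-representation $P$ that attains a finite minimum entropy. Its proof uses Corollary~\ref{c:exchange} with finitely many states of $Q$, and the series over $I$ converge because $r_i\le p_i$ and $\ent(P)<\infty$.

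The lower bounds carry over as well, because every finite instance arises from a metric. On the disjoint union of $\Omega$ and $\fam$, put distance $1$ between an input and a set containing it, and distance $2$ between all other distinct points. Then the admissible sets are exactly the subsets of $\Omega$ that lie in a ball of radius $1$. In Euclidean space, the logarithm appears as soon as there are two dimensions.

\begin{corollary}
\textbf{The price of entropy is bounded on the line and logarithmic in the plane.}
For $\epsilon$-representations of finitely supported distributions, it is at most $3$ in $\mathbb R$, and it is $\Theta(\ln m)$ in $\mathbb R^2$.
\end{corollary}

On the line, enclose each state of a minimizer $P$ in a closed interval of length $2\epsilon$. Removing intervals of that same length from such an interval leaves an interval. So by Corollary~\ref{c:order}, each state consists of consecutive inputs. If a state of $Q$ met four states of $P$, the middle two would lie between two of its points, and merging them would be admissible and would lower entropy. Hence every sample meets at most three times as many states of $P$ as of $Q$.

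In the plane, take $\epsilon=1$ and the grid (\ref{eq:grid}) with $k=2$. Place row $i\le n$ at $(\pm1,y_i)$, and the last two inputs at $(-1,y_{n+1})$ and $(1,y_{n+2})$, with all heights distinct and in $[0,1]$. Each column fits in a unit disc, and two inputs from different columns fit in one only if their heights agree. So the admissible sets are those of the grid. The covering number is $2$, while (\ref{eq:gridcount}) shows that the entropy minimizer has expected cardinality at least of order $\ln m$. The matching upper bound is Theorem~\ref{thm:entropy}.
\hfill$\square$

\begin{thebibliography}{99}

\bibitem[Alon and Orlitsky(1994)]{alon1994}
N.~Alon and A.~Orlitsky. A lower bound on the expected length of one-to-one codes. \emph{IEEE Transactions on Information Theory}, 40(5), 1994.

\bibitem[Alon and Orlitsky(1996)]{alon1996}
N.~Alon and A.~Orlitsky. Source coding and graph entropies. \emph{IEEE Transactions on Information Theory}, 42(5):1329--1339, 1996.

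\bibitem[Cardinal and Dumeunier(2008)]{dumeunier2008}
J.~Cardinal and C.~Dumeunier. Set covering problems with general objective functions. arXiv:0802.2184, 2008.

\bibitem[Cardinal et~al.(2004)]{cardinal2004}
J.~Cardinal, S.~Fiorini, and G.~Van Assche. On minimum entropy graph colorings. In \emph{IEEE International Symposium on Information Theory}, 2004.

\bibitem[Cardinal et~al.(2008a)]{cardinal2008a}
J.~Cardinal, S.~Fiorini, and G.~Joret. Minimum entropy coloring. \emph{Journal of Combinatorial Optimization}, 16(4):361--377, 2008a.

\bibitem[Cardinal et~al.(2008b)]{cardinal2008b}
J.~Cardinal, S.~Fiorini, and G.~Joret. Tight results on minimum entropy set cover. \emph{Algorithmica}, 51(1):49--60, 2008b.

\bibitem[Chrobak et~al.(2006)]{chrobak2006}
M.~Chrobak, C.~Kenyon, J.~Noga, and N.~E. Young. Oblivious medians via online bidding. In \emph{LATIN}, 2006. arXiv:cs/0504103.

\bibitem[Fukunaga et~al.(2008)]{fukunaga2008}
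T.~Fukunaga, M.~M. Halld\'orsson, and H.~Nagamochi. Robust cost colorings. In \emph{ACM--SIAM Symposium on Discrete Algorithms}, 2008.

\bibitem[Halperin and Karp(2005)]{halperin2005}
E.~Halperin and R.~M. Karp. The minimum-entropy set cover problem. \emph{Theoretical Computer Science}, 348, 2005.

\bibitem[Ji et~al.(2021)]{ji2021}
X.~Ji, L.~N\'ehale-Ezzine, and M.~Korablyov. Properties of minimizing entropy. arXiv:2112.03143, 2021.

\bibitem[Johnson(1974)]{johnson1974}
D.~S. Johnson. Approximation algorithms for combinatorial problems. \emph{Journal of Computer and System Sciences}, 9(3), 1974.

\bibitem[Posner et~al.(1967)]{posner1967}
E.~C. Posner, E.~R. Rodemich, and H.~Rumsey. Epsilon entropy of stochastic processes. \emph{Annals of Mathematical Statistics}, 38(4), 1967.

\bibitem[Slav\'ik(1997)]{slavik1997}
P.~Slav\'ik. A tight analysis of the greedy algorithm for set cover. \emph{Journal of Algorithms}, 25(2), 1997.

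\bibitem[Strouse and Schwab(2017)]{strouse2017}
D.~J. Strouse and D.~J. Schwab. The deterministic information bottleneck. \emph{Neural Computation}, 29(6), 2017.

\bibitem[Wyner(1972)]{wyner1972}
A.~D. Wyner. An upper bound on the entropy series. \emph{Information and Control}, 20(2), 1972.

\end{thebibliography}

\newpage
\appendix

\section{Lemmas}

\begin{lemma}\label{l:convex}
\textbf{If $(e^uD(u))''=Ae^u$ on $[v,v+a]$, with $A>0$ and $0<a\le1$, then $\int_v^{v+a}|D|\ge Aa^3/(54e)$.}
\end{lemma}

Let $E(u)=e^{u-v}D(u)$, so that $E''\ge A$ and $|D|\ge|E|/e$. For $v\le u\le v+a/3$:
\begin{align}
E(u)-2E(u+a/3)+E(u+2a/3)\ge Aa^2/9.
\end{align}
Integrating over these $u$ gives $2\int_v^{v+a}|E|\ge Aa^3/27$.
\hfill$\square$

\begin{lemma}\label{l:grid}
\textbf{In the grid (\ref{eq:grid}), suppose $h(\delta)/\delta=\ln\kappa$ with $k-1<\kappa<k$. Then the unique entropy minimizer consists of the first $n$ rows and the $k$ singletons of the last row.}
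\end{lemma}

By Corollary~\ref{c:order}, any minimizer $P$ is produced by a sequence of steps, each removing what is left of a column or of one of the first $n$ rows. Before each step, the remaining inputs form a subgrid. Say it has probability $R$ and $j$ columns, and the step removes a fraction $d$ of this probability. By the chain rule, $\ent(P)$ is the sum of $R\,h(d)$ over the steps.

Follow the quantity $R\ln j$, which starts at $\ln k$ and is taken to be $0$ when nothing remains. A column step has $d=1/j$ and lowers it by exactly $R\,h(1/j)$. A row step lowers it by $Rd\ln j$. Therefore:
\begin{align}
\ent(P)-\ln k=\sum_{\text{row steps}}R\,\big(h(d)-d\ln j\big).
\end{align}
Let the rows removed be $i_1,\dots,i_b$ in order, and let $j_1\ge\dots\ge j_b\ge1$ be the numbers of columns remaining at those steps. Put $T_s=1-w_{i_1}-\dots-w_{i_{s-1}}$. At the $s$-th row step, $R=T_sj_s/k$ and $d=w_{i_s}/T_s$, so:
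\begin{align}
\ent(P)-\ln k&=\sum_{s=1}^b\frac{j_s}kA_s+\sum_{s=1}^bw_{i_s}\frac{j_s}k\ln\frac\kappa{j_s}, \label{eq:split}\\
A_s&\triangleq T_s\,h(w_{i_s}/T_s)-w_{i_s}\ln\kappa \label{eq:A1}\\
&=\phi(w_{i_s})+\phi(T_{s+1})-\phi(T_s)-w_{i_s}\ln\kappa. \label{eq:A2}
\end{align}
By (\ref{eq:A2}), a partial sum $A_1+\dots+A_t$ depends only on the set $\{i_1,\dots,i_t\}$, so we may evaluate it with these rows in increasing order. In that order $T_s\ge(1-\delta)^{i_s-1}$, which gives $w_{i_s}/T_s\le\delta$. Since $h(d)/d$ is decreasing, every term (\ref{eq:A1}) is then non-negative. So all partial sums are non-negative in the original order too. The weights $j_s/k$ are positive and non-increasing, so summation by parts shows that the first sum in (\ref{eq:split}) is non-negative.

In the second sum, a term with $j_s<k$ is positive, and a term with $j_s=k$ equals $w_{i_s}\ln(\kappa/k)<0$. Hence:
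\begin{align}
\ent(P)\ge\ln k+(w_1+\dots+w_n)\ln(\kappa/k),
\end{align}
with strict inequality unless all $n$ rows are removed before any column. The representation in the statement is the only one of that kind. It attains equality, because removing the rows in increasing order makes every $A_s$ zero.
\hfill$\square$

\begin{lemma}\label{l:chi}
\textbf{For concave $\psi$ with $\psi(0)=0$, the function $\chi(x)=\psi(x)-x\psi'(x)$ is non-negative and non-decreasing on $(0,1)$, and $g(x)=\psi(x)/x$ satisfies (\ref{eq:chi}).}
\end{lemma}

The value $\chi(x)$ is the height at $0$ of a supporting line at $x$, so $\chi(x)\ge\psi(0)=0$. For $x<x'$, concavity gives $\psi(x')-\psi(x)\ge(x'-x)\psi'(x')$, so $\chi(x')-\chi(x)\ge x(\psi'(x)-\psi'(x'))\ge0$. Finally, $g$ is locally Lipschitz with derivative $-\chi(t)/t^2$ almost everywhere. Thus $g(x)-g(x')=\int_x^{x'}\chi(t)\,t^{-2}dt$, and (\ref{eq:chi}) follows from the monotonicity of $\chi$.
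\hfill$\square$

\end{document}
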